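\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\bH}{\bm H}
\newcommand{\bhh}{\bm{\hat H}}
\newcommand{\bht}{\bm{\tilde H}}
\newcommand{\Hpl}{\mathcal H_{\mathrm{PL}}}
\newcommand{\Hre}{\mathcal H_{\mathrm{ReLU}}}
\newcommand{\Hli}{\mathcal H_{\mathrm{lin}}}
\newcommand{\Epl}{\mathcal E_{\mathrm{PL}}}
\newcommand{\Ere}{\mathcal E_{\mathrm{ReLU}}}
\newcommand{\Eli}{\mathcal E_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Forward and Inverse Approximation Theory for Nonlinear Temporal Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
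\titlerunning{Approximation Theory for Nonlinear Temporal Convolutional Networks}
\institute{}
\maketitle
\renewcommand*{\proofname}{Sketch of proof}

\begin{abstract}
We study which sequential relationships can be approximated by dilated
convolutional networks with nonlinear activations. We prove an inverse
(Bernstein-type) theorem for all piecewise linear activations, with no bound on
the weights. It rests on a linearization result. For white Gaussian inputs, a
network with $M$ channels and $K$ layers can be replaced by a linear network with
$K$ layers and $O(\delta^{-1}MK\log(2MK/\delta))$ channels, at the cost of a
factor $1+\delta$ in the mean square error on every linear target. A forward
(Jackson-type) result for ReLU networks shows that order $MK$ channels are
necessary. The earlier theory of Jiang and Li treats linear activations only.
\keywords{Inverse approximation \and Temporal convolutional networks \and ReLU
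networks \and Tensor trains.}
\end{abstract}

\section{Introduction}
Stacks of dilated convolutions are a standard tool for modeling long sequences
\cite{wavenet,bai}. Their approximation properties were analyzed in \cite{JLL}
and then by Jiang and Li \cite{JL}, who state a forward and an inverse theorem in
terms of the memory of the target and the spectrum of an associated tensor. Both
theorems assume that the activation is linear. The assumption matters for the
inverse direction. A linear layer with $M$ channels transmits only $M$ linear
features of the past, whereas a nonlinear layer can hide many features in the
digits of one channel. It is therefore not clear that the spectrum of a target
limits a ReLU network at all.

We show that it does, and we determine by how much the limit is weakened. The
contributions are the following.
\textbf{1.} On linear targets, a piecewise linear network with $M$ channels and
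$K$ layers is matched, up to a factor arbitrarily close to one, by a linear
network of the same depth with $O(MK\log(2MK))$ channels. For $\tanh$ and similar
activations, polynomially many channels suffice.
\textbf{2.} We deduce a Bernstein-type theorem in which both the network and the
target may be nonlinear. It needs no stability assumption and no bound on the
weights.
\textbf{3.} We construct linear targets on which ReLU does save a factor of order
$K$ in width. The width in the first result is thus optimal up to its logarithm.

Complete proofs are in the appendix.

\section{Mathematical formulation of sequence modeling problems}
This section fixes the targets, the error and the architecture.

\subsubsection{Sequence to sequence modeling}
As in the inverse theorem of \cite{JL}, the inputs $x(t)\in\R^d$, $t\in\Z$, are
independent standard Gaussian vectors. The target space $\C$ consists of all
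causal, time-homogeneous families $\bH=\{H_t\}$ of finite variance. That is,
$H_t(\bm x)=\Phi(x(t),x(t-1),\dots)$ for a square integrable $\Phi$. We put
$\norm{\bH}^2=\E|H_t(\bm x)|^2$.

The \emph{kernel} of $\bH$ is $\rho^{(\bH)}(s)=\E[H_t(\bm x)\,x(t-s)]$, $s\ge0$.
It is the first Wiener kernel of system identification \cite{LS}, and it gives
the orthogonal decomposition
\begin{equation}\label{eq:decomp}
H_t(\bm x)=\E H_t+\sum_{s\ge0}\rho^{(\bH)}(s)^\top x(t-s)+\omega_t(\bm x).
\end{equation}
The quantity $\nu(\bH)=\E\,\omega_t^2$ is the \emph{nonlinear energy} of $\bH$.
We call $\bH$ \emph{linear} if $\E H_t=0$ and $\nu(\bH)=0$. The linear targets
are exactly those of \cite{JL}. For them
$\norm{\bH}=\norm{\rho^{(\bH)}}_{\ell^2}$, which is also the operator norm used
there.

\subsubsection{Dilated convolution architecture}
Fix a filter length $l\ge2$. A network with $K$ layers and $M$ channels computes
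$h_0=x$ and
\begin{equation}\label{eq:cnn}
h_{k+1}(t)=\sigma_k\Big(\sum_{a=0}^{l-1}W_{k,a}\,h_k(t-al^k)+b_k\Big),\qquad
\hat H_t(\bm x)=c^\top h_K(t)+c_0,
\end{equation}
where $0\le k<K$, $h_{k+1}(t)\in\R^M$, and $\sigma_k$ acts coordinatewise. Fix an
integer $p\ge1$. We use three hypothesis spaces.
\begin{itemize}
\item In $\Hpl^{(M,K)}$, each coordinate of each $\sigma_k$ is any continuous
piecewise affine function with at most $p$ breakpoints.
\item In $\Hre^{(M,K)}$, every activation is $z\mapsto z_+=\max(z,0)$.
\item In $\Hli^{(M,K)}$, every activation is the identity and all biases vanish.
\end{itemize}
We write $\Epl(\bH;M,K)=\inf\{\norm{\bH-\bhh}^2:\bhh\in\Hpl^{(M,K)}\}$, and define
$\Ere$ and $\Eli$ in the same way.

\section{Approximation results}

\subsubsection{Tensor structure of dilated convolution architectures}
The kernel of a linear network vanishes outside $[0,l^K)$, and
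\begin{equation}\label{eq:product}
\rho\Big(\sum_{k<K}a_kl^k\Big)^{\!\top}=c^\top W_{K-1,a_{K-1}}\cdots W_{0,a_0},
\qquad 0\le a_k<l .
\end{equation}
This is a tensor train \cite{Os}. For any kernel $\rho$ and $k\ge1$, let the
\emph{unfolding} $T_k(\rho)$ be the matrix whose row $j\ge0$ is
\[
\big(\rho(jl^k)^\top,\dots,\rho(jl^k+l^k-1)^\top\big).
\]
A kernel supported in $[0,l^K)$ comes from $\Hli^{(M,K)}$ if and only if all its
unfoldings have rank at most $M$ (Proposition~\ref{prop:tt}). The kernel of a
nonlinear network need not satisfy this rank bound.

\subsection{Jackson-type and Bernstein-type results}
A Jackson-type result bounds the error in terms of the complexity of the target.
A Bernstein-type result recovers the complexity from the error. We first specify
the complexity.

\subsubsection{Complexity measure}
For $\bH\in\C$ define the spectral tail and the memory tail by
\[
\tau_{\bH}(M)=\inf_{\rho}\norm{\rho^{(\bH)}-\rho}_{\ell^2}^2,\qquad
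m_{\bH}(s)=\sum_{i\ge s}|\rho^{(\bH)}(i)|^2 .
\]
The infimum runs over finitely supported $\rho$ whose unfoldings all have rank at
most $M$. Let $s_{k,1}\ge s_{k,2}\ge\cdots$ be the singular values of
$T_k(\rho^{(\bH)})$. The Eckart--Young theorem, and the TT-SVD bound
\cite[Theorem 2.2]{Os} applied to truncations of $\rho^{(\bH)}$, give
\begin{equation}\label{eq:sandwich}
\sup_k\sum_{i>M}s_{k,i}^2\le\tau_{\bH}(M)\le\sum_k\sum_{i>M}s_{k,i}^2 .
\end{equation}
For positive non-increasing functions $g,f$ that tend to zero, put
\[
C_1^{(g)}(\bH)=\sup_{M\ge1}\frac{\tau_{\bH}(M)}{g(M)},\qquad
C_2^{(f)}(\bH)=\sup_{s\ge1}\frac{m_{\bH}(s)}{f(s)} .
\]

The first measure differs from that of \cite{JL}, which uses the sorted core
entries of the higher-order singular value decomposition (HOSVD). For $d=1$ ours
is never larger, because a sum of $M$ elementary tensors has unfoldings of rank
at most $M$.

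\begin{remark}
The change is needed, since Theorem 2 of \cite{JL} fails as stated for the HOSVD
measure. Let $l=2$, $d=1$, and let $\bH$ be linear with kernel the indicator of
$\{1,2,4\}$. All unfoldings have rank at most $2$. Hence
$\Eli(\bH;M,K)\le g(M)+m_{\bH}(l^K)$ for all $M,K$ whenever $g(1)=3$, and that
theorem would bound the HOSVD measure by $1$. However, each mode of the
$2\times2\times2$ tensor has Gram matrix $\mathrm{diag}(2,1)$, so its core has
three entries of modulus one. The HOSVD measure is therefore at least $1/g(2)$,
which can be arbitrarily large.
\end{remark}

We start with the forward direction. Part (a) is elementary and is recorded for
comparison. Part (b) shows what a nonlinear activation can add.

\begin{theorem}[Jackson-type]\label{thm:jackson}
(a) For every linear $\bH$ and all $M,K$,
\[
\Ere(\bH;2M,K)\le\Eli(\bH;M,K)\le C_1^{(g)}(\bH)\,g(M)+C_2^{(f)}(\bH)\,f(l^K).
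\]
(b) Let $R\ge M\ge5$, $b\ge1$ and $K\ge2\log_2(4R)+100\,bR/M$ be integers. There
is a linear $\bH$ with $\norm{\bH}=1$ such that
\[
\tau_{\bH}(R)\ge\tfrac12\qquad\text{and}\qquad\Ere(\bH;M,K)\le13\,M^{-b/3}.
\]
\end{theorem}
\begin{proof}
For (a), truncate a kernel of low rank. For (b), the network rounds its input and
stores about $R/M$ delayed values in the digits of each channel. Linear layers
then merge the channels into one. The whole width is now available to extract the
digits of that channel, which takes $O(bR/M)$ layers.
\end{proof}

A ReLU network can thus be accurate on a target whose spectrum is flat up to an
index of order $MK$. Our main result says that it cannot go much further.

\begin{theorem}[Linearization]\label{thm:lin}
Let $\bhh\in\Hpl^{(M,K)}$, let $R\ge8M$ be an integer, and put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(M,K,R)=96\Big[\big(131\,p\,l\,K^2R\big)^{16MK/R}-1\Big].
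\end{equation}
There is a linear network $\bht\in\Hli^{(R,K)}$ with
\begin{equation}\label{eq:main}
\norm{\rho^{(\bhh)}-\rho^{(\bht)}}_{\ell^2}^2\le\kappa\,\nu(\bhh).
\end{equation}
It satisfies $\norm{\bH-\bht}^2\le(1+\kappa)\norm{\bH-\bhh}^2$ for every linear
target $\bH$.
\end{theorem}
\begin{proof}
Cut the network after layer $k$. Draw $L$ independent hidden states at the cut,
and run the remaining layers on a random layered graph that reuses each state
many times. The outputs lie in a union of affine spaces of dimension $ML$. The
logarithm of their number is about $MKL$, up to a logarithmic factor. The linear
part of the outputs is Gaussian, and a Gaussian vector with many strong
directions cannot stay close to such a union. Hence, outside fewer than $R/2$
directions, the linear part is dominated by the nonlinear part. A sweep over the
layers combines these estimates, and the nonlinear energies telescope.
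\end{proof}

For $0<\delta\le1$ we have $\kappa\le\delta$ as soon as
\[
R\ge C\,\delta^{-1}MK\log(2MK/\delta),
\]
where $C$ depends only on $p$ and $l$. Neither the input dimension nor the
weights enter. Inequality \eqref{eq:main} plays the role of Bernstein's
inequality: a network can give its kernel a high rank only by producing nonlinear
energy.

\begin{theorem}[Bernstein-type]\label{thm:bern}
Let $\bH\in\C$, not necessarily linear, and let $A,B>0$. Suppose that
\[
\Epl(\bH;M,K)\le Ag(M)+Bf(l^K)\qquad\text{for all }M,K.
\]
Then $m_{\bH}(l^K)\le Bf(l^K)$ for all $K$. Moreover, for all $M,K$ and $R\ge8M$,
\begin{equation}\label{eq:bern}
\sqrt{\tau_{\bH}(R)}\le\sqrt{(1+\kappa)\big(Ag(M)+Bf(l^K)\big)}
+\sqrt{\kappa\,\nu(\bH)} .
\end{equation}
If the hypothesis holds with $\Eli$ in place of $\Epl$, then
$C_1^{(g)}(\bH)\le A$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lin} to a nearly optimal network and use the orthogonality
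in \eqref{eq:decomp}.
\end{proof}

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:bern}, let $f(s)=s^{-\beta}$ and $\alpha,\beta>0$. Then
$C_2^{(f)}(\bH)<\infty$, and the following hold as $R\to\infty$.
\begin{enumerate}
\item If $\bH$ is linear and $g(M)=M^{-\alpha}$, then
$\tau_{\bH}(R)=O(R^{-\alpha}\log^{2\alpha}R)$.
\item If $\bH$ is linear and $g(M)=e^{-\alpha M}$, then
$\tau_{\bH}(R)=O(e^{-cR/\log R})$ for some $c>0$.
\item If $\bH$ is arbitrary and $g(M)=M^{-\alpha}$, then
$\tau_{\bH}(R)=O(R^{-\min(\alpha,1)}\log^5R)$.
\end{enumerate}
\end{corollary}

Item 1 and Theorem~\ref{thm:jackson}(a) characterize the linear targets that ReLU
networks approximate at an algebraic rate. Up to logarithmic factors in $M$, the
rate $M^{-\alpha}+l^{-\beta K}$ is attained if and only if
$\tau_{\bH}(M)=O(M^{-\alpha})$ and $m_{\bH}(s)=O(s^{-\beta})$. In particular, the
activation does not change the exponents.

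We next compare the two directions at a fixed size. Let $\Lambda(M,K,R)$ be the
least constant such that $\Eli(\bH;R,K)\le\Lambda\,\Ere(\bH;M,K)$ for all linear
$\bH$.

\begin{corollary}\label{cor:sharp}
If $M\ge5$, $8M\le R\le MK/200$ and $K\ge4\log_2(4R)$, then
\[
\tfrac1{26}\,M^{MK/(1200R)}\le\Lambda(M,K,R)\le96\,\big(131\,lK^2R\big)^{16MK/R}.
\]
\end{corollary}

So, under this condition on the depth, $\Lambda$ cannot stay bounded unless $R$
is at least of order $MK$. When $M$ is large and $K$ is at most a fixed power of
$M$, the two bounds give $\log\Lambda=\Theta(MK\log M/R)$ throughout the stated
range.

Finally, linearization holds for common smooth activations, with a larger width.

\begin{theorem}[Smooth activations]\label{thm:smooth}
Let $\sigma$ be a Lipschitz function that can be evaluated with a bounded number
of arithmetic operations, comparisons and exponentials, such as $\tanh$, the
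logistic function, SiLU or ELU. Let $\bhh$ be a network \eqref{eq:cnn} with
activation $\sigma$, and let $0<\delta\le1$. The conclusions of
Theorem~\ref{thm:lin} hold with $\kappa=\delta$ whenever
$R\ge C\delta^{-1}M^4K^3\log(2M/\delta)$, where $C$ depends only on $\sigma$ and
$l$.
\end{theorem}
\begin{proof}
Replace the count of affine pieces by a bound on the VC dimension along a single
path from the cut to the output.
\end{proof}

\section{Related works}
The closest works are \cite{JLL,JL}, which treat linear networks and linear
targets. A modified forward bound appears in \cite{JBWL}. Hanson and Raginsky
\cite{HR} prove forward rates for ReLU temporal convolutional networks. Wang, Li
and Li \cite{WLL} prove an inverse theorem for nonlinear recurrent networks. It
concerns the decay of memory, and it assumes stable approximation and bounded
weights. We know of no earlier inverse theorem that bounds the spectrum of a
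target from its approximation by nonlinear convolutional networks. Approximation
by tensor trains is studied in \cite{Os,AN}, and the limits of shallow nonlinear
bottlenecks on Gaussian data in \cite{SKHM}.

Our proofs borrow several ideas. Counting affine pieces layer by layer, and
extracting digits, both come from the study of VC dimension \cite{BMM,BHLM}.
Lemma~\ref{lem:gauss} is a variant of the Gaussian rate--distortion bound
\cite{CT}. The random graph resembles the population dynamics method \cite{MP}.
The final sweep combines the sequential decomposition of \cite{Os} with the
shrinkage and charging argument of Frequent Directions \cite{GLPW}; soft
thresholding of tensors appears in \cite{BS}. The step we believe to be new is
Lemma~\ref{lem:cut}, which compares the linear and nonlinear parts of a network
at one layer.

\section{Conclusion}
The spectrum of a target constrains temporal convolutional networks even when
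they are nonlinear. On linear targets, a piecewise linear activation saves at
most a factor $O(K\log(2MK))$ in width, and a saving of order $K$ occurs. We do
not know whether the logarithm is necessary, and we do not expect the polynomial
in Theorem~\ref{thm:smooth} to be optimal. For nonlinear targets our conditions
involve only the first kernel, so they are necessary but not sufficient. The
inverse results use Gaussian inputs, and other input laws remain open.

\renewcommand*{\proofname}{Proof}
\newpage
\appendix
\section{Appendix}

\subsection{Tensor structure of the linear networks}
Put $N_k=l^{K-k}$. If $\rho$ is supported in $[0,l^K)$ and $1\le k\le K$, we keep
only the first $N_k$ rows of $T_k(\rho)$, since the others vanish. Writing an
index as $lj+a$ with $0\le a<l$ identifies $\R^{N_k}$ with
$\R^{N_{k+1}}\otimes\R^l$.

\begin{proposition}\label{prop:tt}
For $\rho$ supported in $[0,l^K)$, the following are equivalent.
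\begin{enumerate}
\item $\rho$ is the kernel of a network in $\Hli^{(M,K)}$.
\item $\rank T_k(\rho)\le M$ for all $k$.
\item There are subspaces $U_k\subset\R^{N_k}$, $1\le k\le K$, of dimension at
most $M$, such that $U_K=\R$, $U_k\subset U_{k+1}\otimes\R^l$, and $U_1$ contains
the columns of $T_1(\rho)$.
\end{enumerate}
\end{proposition}
\begin{proof}
This is standard \cite{Os}. Splitting the product \eqref{eq:product} shows that 1
implies 2. If 2 holds, the column spaces of $T_k(\rho)$, $k<K$, satisfy 3. If 3
holds, let the columns of $E_k\in\R^{N_k\times M}$ span $U_k$. The inclusions
provide matrices $W_{k,a}$ such that row $lj+a$ of $E_k$ equals row $j$ of
$E_{k+1}$ times $W_{k,a}$. Write $T_1(\rho)=E_1(W_{0,0},\dots,W_{0,l-1})$ and
$c^\top=E_K$. Then \eqref{eq:product} holds. \qed
\end{proof}

\subsection{Proof of the Jackson-type results}
\begin{proof}[Theorem~\ref{thm:jackson}(a)]
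Let $\rho$ be admissible in the definition of $\tau_{\bH}(M)$. Its truncation to
$[0,l^K)$ satisfies item 2 of Proposition~\ref{prop:tt}, and has squared error at
most $\norm{\rho^{(\bH)}-\rho}^2+m_{\bH}(l^K)$. This proves the second
inequality. The first follows from $z=z_+-(-z)_+$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:jackson}(b)]
We use only one input coordinate, so assume $d=1$. Let $w=2^u$ be the largest
power of two with $2w+1\le M$. Then $w\ge2$ and $w^3\ge4w\ge M$. Choose $v$ with
$2R\le w2^v<4R$. Put $n=u+v$ and $Q=w^b$, and note that $2^v\le16R/M$.

\emph{Digit blocks.} Fix $0<\gamma\le1$. Suppose that $0\le z<w^{i+1}$ and that
the fractional part of $z$ is at most $1-\gamma$. Then
\[
\lfloor z/w^i\rfloor=\gamma^{-1}\sum_{j=1}^{w-1}
\big[(z-jw^i+\gamma)_+-(z-jw^i)_+\big].
\]
One layer of width $2w+1$ evaluates these $2(w-1)$ terms and copies $z$ and two
nonnegative running sums. The digit, the remainder and the updated sums are
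affine in the outputs of this layer. Consequently, for $z<w^s$, a block of $s$
layers computes any two nonnegative linear combinations of the base $w$ digits of
$\lfloor z\rfloor$. It uses only the tap $a=0$, and it is exact on integers.

\emph{Rounding.} One layer clips $\sqrt Qx+Q/2$ to $[0,Q-1]$. A digit block of
$b$ layers then computes the integer part $q(x)$. For each $x$ this is exact once
$\gamma$ is small enough. The difference $Q^{-1/2}(q(x)-Q/2)-x$ has modulus at
most $Q^{-1/2}$ if $|x|\le\sqrt Q/2$, and at most $|x|$ otherwise. Hence
\begin{equation}\label{eq:round}
\mathrm{Var}\big(Q^{-1/2}q(x)-x\big)\le\frac1Q+\frac{4\,\E x^4}{Q}=\frac{13}Q .
\end{equation}

\emph{Registers.} Consider sequences $z_\pi(t)$ indexed by binary strings $\pi$,
starting from $z_\emptyset(t)=q(x(t))$. At a layer of dilation $l^k$, a
\emph{push} and a \emph{pop} are respectively the operations
\[
z_{\pi a}(t)=z_\pi(t-al^k)\quad(a=0,1),\qquad
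z_\pi(t)=z_{\pi0}(t)+z_{\pi1}(t-l^k).
\]
Performing $n$ pushes at layers $k_1<\dots<k_n$, and then $n$ pops at later
layers $k_n'<\dots<k_1'$, produces
\begin{equation}\label{eq:ideal}
\sum_{a\in\{0,1\}^n}q\big(x(t-s_a)\big),\qquad
s_a=\sum_{i=1}^na_i\big(l^{k_i}+l^{k_i'}\big).
\end{equation}

We implement this as follows. During the first $v$ pushes, all registers are kept
in one integer, each in a slot of $b+1$ digits. A push adds to this integer a
delayed copy multiplied by a power of $w$. Each of the next $u$ pushes doubles
the number of channels, which reaches $w$. The first $u$ pops add the channels
back into one. No carry occurs between slots, because the registers stay below
$wQ=w^{b+1}$. Each of these steps is linear with nonnegative values, so it takes
one ReLU layer.

Number the remaining pops by $i=0,\dots,v-1$. Before pop $i$ we have one integer
with $2^{v-i}$ slots of $b+1+i$ digits. A digit block forms two integers, holding
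the registers $z_{\pi0}$ and $z_{\pi1}$ respectively, in slots of $b+2+i$ digits.
One more layer adds them with the required delay, again without carry.

A last layer clips the result to $[0,2^nQ]$, which does not alter
\eqref{eq:ideal}. The depth used is at most
\[
2+b+2n+\sum_{i\ge0}2^{v-i}(b+1+i)=2n+(2^{v+1}+1)(b+2)\le K,
\]
since $2^{v+1}+1\le33R/M$ and $b+2\le3b$. Any further layers copy the result.

\emph{The target.} Let $H_t(\bm x)=2^{-n/2}\sum_ax(t-s_a)$. The lags $s_a$ are
distinct, so $\norm{\bH}=1$. They occupy distinct rows and distinct columns of
$T_{k_n+1}(\rho^{(\bH)})$. This matrix thus has $2^n\ge2R$ singular values equal
to $2^{-n/2}$, and \eqref{eq:sandwich} gives $\tau_{\bH}(R)\ge1/2$.

As $\gamma\to0$, the clipped result converges pointwise and boundedly to
\eqref{eq:ideal}, hence also in mean square. Let the readout subtract the mean of
\eqref{eq:ideal} and multiply by $(2^nQ)^{-1/2}$. By independence and
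\eqref{eq:round}, the limiting error is at most $13/Q\le13M^{-b/3}$. \qed
\end{proof}

\subsection{Proof of the linearization theorem}\label{app:lin}
Fix $\bhh$ and a time $t$, and write $\rho=\rho^{(\bhh)}$. As in
\eqref{eq:decomp}, split the centered output into its linear and nonlinear parts,
\[
F=\hat H_t-\E\hat H_t=y+\omega .
\]
Let $\nu$ be any positive number with $\nu\ge\nu(\bhh)$. It suffices to prove
\eqref{eq:main} with this $\nu$, because the kernels of $\Hli^{(R,K)}$ form a
closed set by Proposition~\ref{prop:tt}. Throughout,
\[
r=\lceil R/2\rceil,\qquad\eta=\frac1{lKR},\qquad P=\frac{48K}\eta=48\,lK^2R .
\]

Let $\varphi$ be a centered square integrable function of independent,
identically distributed vectors $\xi_0,\dots,\xi_{N-1}$. Let $\Gamma(\varphi)$ be
the $N\times N$ Gram matrix of the functions
$\xi\mapsto\E[\varphi\mid\xi_j=\xi]$, taken with respect to the common law of the
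$\xi_j$. Centered functions of different arguments are orthogonal, so Bessel's
inequality gives
\begin{equation}\label{eq:bessel}
\tr\Gamma(\varphi)\le\E\varphi^2,
\end{equation}
with equality if $\varphi$ is linear.

For $1\le k\le K$, split the receptive field into the $N_k$ independent blocks
$X_j=(x(t-jl^k-s))_{0\le s<l^k}$. The state $h_k(t-jl^k)$ is a function of $X_j$,
and this function does not depend on $j$. We denote it by $h_k(X_j)$. With
respect to these blocks, put
\[
G_k=\Gamma(y)=T_k(\rho)T_k(\rho)^\top,\qquad\Gamma_k=\Gamma(\omega),\qquad
\bar\Gamma_k=\Gamma_k+\eta\nu I .
\]
For every positive semidefinite $S$ of size $N_{k+1}$,
\begin{equation}\label{eq:nested}
\tr\big((S\otimes I_l)G_k\big)=\tr(SG_{k+1}),\qquad
\tr\big((S\otimes I_l)\Gamma_k\big)\le\tr(S\Gamma_{k+1}).
\end{equation}
To see this, assume $S=ww^\top$ and write $\omega_{k,j}(\xi)=\E[\omega\mid X_j=\xi]$
at level $k$. The function $\sum_jw_j\omega_{k+1,j}$ depends on $l$ blocks of
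level $k$. Its conditional expectation given the $a$-th of them is
$\sum_jw_j\omega_{k,lj+a}$. Now apply \eqref{eq:bessel}. The same argument applies
to $y$, with equality.

The first lemma says that a Gaussian vector cannot be close to a small union of
affine spaces of low dimension.

\begin{lemma}\label{lem:gauss}
Let $Y$ be a centered Gaussian vector whose covariance has at least $n$
eigenvalues not smaller than $\theta>0$. Let $Z$ be a random vector with
$\E[ZY^\top]=0$ and $\E|Z|^2\le E$, where $E>0$. Suppose that $Y+Z$ lies almost
surely in a union of $J$ affine spaces of dimension at most $D$, where
$1\le D<n$. Then
\[
(n-D)\log(1+n\theta/E)\le2\log J+D\log(en/D).
\]
\end{lemma}
\begin{proof}
Some linear map of norm at most one sends $Y$ to a vector of law
$\mathcal N(0,\theta I_n)$. Applying it to both $Y$ and $Z$ preserves the
hypotheses. After rescaling, we may assume that $\theta=1$ and
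$Y\sim\mathcal N(0,I_n)$. With $\epsilon=E/(n+E)$,
\[
\E|Y-(1-\epsilon)(Y+Z)|^2\le\epsilon^2n+(1-\epsilon)^2E=n\epsilon .
\]
So there are affine spaces $\mathcal S_1,\dots,\mathcal S_J$ of dimension $D$
with $\E\min_i\dist(Y,\mathcal S_i)^2\le n\epsilon$. Let $\Pi_i$ be the orthogonal
projector onto the direction of $\mathcal S_i$. Put $a=n/D$ and
$b=n\epsilon/(n-D)$. The functions
\[
q_i(z)=(2\pi)^{-n/2}a^{-D/2}b^{-(n-D)/2}
\exp\Big(-\frac{|\Pi_iz|^2}{2a}-\frac{\dist(z,\mathcal S_i)^2}{2b}\Big)
\]
are probability densities, and so is their average $q$. Gibbs' inequality gives
$\E\log q(Y)\le-\frac n2\log(2\pi e)$. On the other hand, keep only the term of
the nearest $\mathcal S_i$ and use $|\Pi_iY|\le|Y|$. This gives
\[
\E\log q(Y)\ge-\log J-\frac n2\log(2\pi e)-\frac D2\log a-\frac{n-D}2\log b .
\]
Therefore
\[
(n-D)\log\frac1\epsilon\le2\log J+D\log\frac nD+(n-D)\log\frac n{n-D},
\]
and the last term is at most $D$. \qed
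\end{proof}

\subsubsection{A random graph}
Fix $1\le k<K$ and put $N=N_k$. For a large integer $L$, take disjoint sets
$V_k,\dots,V_K$ with $|V_k|=L$ and $|V_i|=PL$ for $i>k$. Each vertex of $V_i$,
$i>k$, chooses $l$ ordered children in $V_{i-1}$. All choices are uniform and
independent.

For $v\in V_K$, set $v[K,0]=v$, and let $v[i-1,lb+a]$ be the $a$-th child of
$v[i,b]$. Call $v$ \emph{regular} if its leaves $v[k,0],\dots,v[k,N-1]$ are
distinct. Attach independent copies $\xi_u$ of $\xi_0$ to the vertices
$u\in V_k$, independently of the graph. For regular $v$, put
$\varphi_v=\varphi(\xi_{v[k,0]},\dots,\xi_{v[k,N-1]})$.

Given a matrix $C\in\R^{r\times N}$ with columns $C_j$, define
$\A\varphi\in(\R^r)^{V_k}=\R^{rL}$ by
\[
(\A\varphi)_u=\frac1P\sum_{v\text{ regular}}\ \sum_{j:\,v[k,j]=u}\varphi_v\,C_j .
\]
In the next two lemmas, implied constants may depend on everything except $L$.

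\begin{lemma}\label{lem:graph}
Each $v\in V_K$ is regular with probability $1-O(1/L)$. Taking the expectation
over both the graph and the $\xi_u$,
\[
\E|\A\varphi|^2\le L\Big[\tr\big(C\,\Gamma(\varphi)\,C^\top\big)
+\frac KP\norm C_F^2\,\E\varphi^2\Big]+O(1).
\]
\end{lemma}
\begin{proof}
Let $\Omega=C^\top C$. For a fixed graph,
\begin{equation}\label{eq:pairs}
\E_\xi|\A\varphi|^2=\frac1{P^2}\sum_{v,w\text{ regular}}\E_\xi[\varphi_v\varphi_w]
\sum_{j,j':\,v[k,j]=w[k,j']}\Omega_{jj'} .
\end{equation}
Each summand is $O(1)$. The terms with $v=w$ contribute at most
$(L/P)\norm C_F^2\,\E\varphi^2$.

Fix $v\ne w$. Starting from these two vertices, reveal the children of every
vertex reached, level by level and one at a time. Call a choice a
\emph{collision} if it hits a vertex already reached. There are $O(1)$ choices,
and each is a collision with conditional probability $O(1/L)$. An irregular
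vertex requires a collision, which proves the first claim. Two or more collisions
have probability $O(L^{-2})$. With no collision, the summand vanishes.

Suppose that there is exactly one collision and that $v,w$ are regular. The
collision then has the form $v[i,b]=w[i,b']$ with $k\le i<K$, and the two trees
share exactly the subtree below this vertex. For given $(i,b,b')$, this event has
probability $|V_i|^{-1}+O(L^{-2})$. Indeed, if there is no collision above level
$i$, the $2N_i$ choices at level $i$ are independent and uniform. Excluding all
other collisions costs a factor $1-O(1/L)$.

Split the arguments of $\varphi$ into $N_i$ consecutive groups of length
$l^{i-k}$. Let $\Gamma^{(i)}$ be the matrix $\Gamma(\varphi)$ for this grouping,
and put
\[
\Omega^{(i)}_{bb'}=\sum_{0\le s<l^{i-k}}\Omega_{bl^{i-k}+s,\;b'l^{i-k}+s}.
\]
On the event above, $\varphi_v$ and $\varphi_w$ are independent given the shared
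group. The summand is therefore $\Gamma^{(i)}_{bb'}\Omega^{(i)}_{bb'}$. Summing
over the $PL(PL-1)$ pairs, the terms of \eqref{eq:pairs} with $v\ne w$ have
expectation
\[
L\tr\big(\Gamma(\varphi)\,\Omega\big)
+\frac LP\sum_{k<i<K}\tr\big(\Gamma^{(i)}\Omega^{(i)}\big)+O(1).
\]
The matrix $\Omega^{(i)}$ is a sum of principal submatrices of $\Omega$. It is
positive semidefinite with trace $\norm C_F^2$. By \eqref{eq:bessel}, each trace
in the sum is at most $\norm C_F^2\,\E\varphi^2$. \qed
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\mu=24[(epP)^{8MK/r}-1]$. For each $1\le k<K$ there is a positive
semidefinite matrix $Z_k$ with
\begin{equation}\label{eq:cut}
G_k\preceq\mu\,\bar\Gamma_k+Z_k,\qquad\rank Z_k<r .
\end{equation}
\end{lemma}
\begin{proof}
If $N=N_k<r$, take $Z_k=G_k$. Otherwise let $\lambda$ be the $r$-th largest
eigenvalue of $\bar\Gamma_k^{-1/2}G_k\bar\Gamma_k^{-1/2}$. It suffices to show
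that $\lambda\le\mu$, and we may assume $\lambda>0$. Let the rows of
$U\in\R^{r\times N}$ be orthonormal eigenvectors for the $r$ largest eigenvalues.
Put $C=U\bar\Gamma_k^{-1/2}$ and $\hat C=\bar\Gamma_k^{1/2}U^\top$. Then
\begin{equation}\label{eq:white}
\begin{gathered}
C\hat C=I_r,\qquad G_k\succeq\lambda\hat C\hat C^\top,\\
\tr(C\Gamma_kC^\top)+\eta\nu\norm C_F^2=r,\qquad
\norm{\hat C}_F^2\le\nu+r\eta\nu\le2\nu .
\end{gathered}
\end{equation}

\emph{Choice of the graph.} Attach independent input blocks $X_u$ to $V_k$. Since
$K/P\le\eta$, Lemma~\ref{lem:graph} and \eqref{eq:white} give
$\E|\A\omega|^2\le rL+O(1)$.

Next apply Lemma~\ref{lem:graph} to $\psi=\sum_j(\hat C\zeta_j)_j$, where the
$\zeta_j$ are standard Gaussian in $\R^r$. Here $\Gamma(\psi)=\hat C\hat C^\top$
and $\E\psi^2\le2\nu$. We have $\A\psi=\Theta\zeta$, where
$\zeta=(\zeta_u)_{u\in V_k}$ and $\Theta$ is an $rL\times rL$ matrix determined by
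the graph. Thus
\[
\E\norm\Theta_F^2\le L\Big[r+\frac\eta{48}\cdot\frac r{\eta\nu}\cdot2\nu\Big]+O(1)
=\frac{25}{24}\,rL+O(1).
\]
Each regular vertex contributes $\tr(C\hat C)/P=r/P$ to
$\tr\Theta=\E_\zeta[\zeta^\top\A\psi]$. So $\E\tr\Theta=rL+O(1)$, and
$\E\norm{\Theta-I}_F^2\le rL/24+O(1)$.

By Markov's inequality, each of the two bounds
\[
\E_X|\A\omega|^2\le3rL,\qquad\norm{\Theta-I}_F^2\le rL/8
\]
fails with probability at most $1/3+o(1)$. Fix a large even $L$ and a graph for
which both hold. Put $n=rL/2$.

\emph{The linear part.} A unit right singular vector of $\Theta$ with singular
value below $1/2$ contributes more than $1/4$ to $\norm{\Theta-I}_F^2$. So at least
$n$ singular values of $\Theta$ are at least $1/2$. Now
$y_v=\sum_j(T_k(\rho)X_{v[k,j]})_j$. By \eqref{eq:white}, $T_k(\rho)X_u$ has the
law of $\sqrt\lambda\,\hat C\zeta_u$ plus an independent Gaussian vector. Hence
$\A y$ is Gaussian with covariance at least $\lambda\Theta\Theta^\top$. This
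covariance has at least $n$ eigenvalues not smaller than $\lambda/4$. Moreover
$\E[\omega_vX_u]=0$ for all regular $v$ and all $u$, so $\A\omega$ is uncorrelated
with $\A y$.

\emph{Affine pieces.} Put $z_u=h_k(X_u)$ for $u\in V_k$. For $v\in V_{i+1}$ with
children $v_0,\dots,v_{l-1}$, put $z_v=\sigma_i(\sum_aW_{i,a}z_{v_a}+b_i)$. For
regular $v\in V_K$, the value $F_v$ is a fixed affine function of $z_v$.
Therefore $\A F$ is a piecewise affine function of $(z_u)_{u\in V_k}\in\R^D$, where
$D=ML$.

Consider a cell of $\R^D$ on which the states at one level are affine. The next
level has $PD$ neurons, each with at most $p$ breakpoints. Their affine pieces are
determined by which of at most $pPD$ affine functions are positive. For $m\ge D$
affine functions on $\R^D$, the number of such patterns is at most
$\sum_{i\le D}\binom mi\le(em/D)^D$. So the cell splits into at most $(epP)^D$
cells. By induction, $\A F=\A y+\A\omega$ lies in a union of
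$J\le(epP)^{D(K-1)}$ affine spaces of dimension at most $D$.

\emph{Conclusion.} Apply Lemma~\ref{lem:gauss} with $\theta=\lambda/4$ and
$E=3rL$. Since $r\ge4M$, we have $n-D\ge rL/4$. Also $n/D\le P$. Hence
\[
\frac{rL}4\log\Big(1+\frac\lambda{24}\Big)\le2MLK\log(epP),
\]
which is $\lambda\le\mu$. \qed
\end{proof}

It remains to combine the layers without losing a factor $K$.

\begin{lemma}\label{lem:sweep}
Suppose that \eqref{eq:cut} holds for some $\mu\ge0$ and all $1\le k<K$. Then some
$\bht\in\Hli^{(R,K)}$ satisfies $\norm{\rho-\rho^{(\bht)}}^2\le4\mu\nu$.
\end{lemma}
\begin{proof}
We construct matrices $0\preceq S_k\preceq I$ of size $N_k$ and rank at most $R$,
starting from $S_K=1$. Given $S_{k+1}$, let $S=S_{k+1}\otimes I_l$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S^{1/2}G_kS^{1/2}$. Put
$\theta=\lambda_{R+1}$, or $\theta=0$ if $N_k\le R$. Let $\Delta$ have the same
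eigenvectors, with eigenvalue $\theta/\lambda_i$ if $\lambda_i>\theta$, and $1$
otherwise. Define
\[
B_k=\Delta^{1/2}S^{1/2},\qquad S_k=S-B_k^\top B_k=S^{1/2}(I-\Delta)S^{1/2}.
\]
Then $0\preceq S_k\preceq S$, $\rank S_k\le R$, and $\norm{B_k}_F^2\le\tr S\le lR$.

The matrix $B_kG_kB_k^\top$ has eigenvalues $\min(\lambda_i,\theta)$. So its norm
is at most $\theta$, and its trace $\ell_k$ is at least $(R+1)\theta$. Split this
trace between the null space of $B_kZ_kB_k^\top$ and its orthogonal complement,
which has dimension at most $r-1$. Use \eqref{eq:cut} on the first and the norm
bound on the second:
\[
\ell_k\le\mu\tr(B_k\bar\Gamma_kB_k^\top)+(r-1)\theta
\le\mu\big[\tr(B_k\Gamma_kB_k^\top)+\nu/K\big]+\ell_k/2 .
\]
By \eqref{eq:nested},
\begin{align*}
\ell_k&=\tr(S_{k+1}G_{k+1})-\tr(S_kG_k),\\
\tr(B_k\Gamma_kB_k^\top)&\le\tr(S_{k+1}\Gamma_{k+1})-\tr(S_k\Gamma_k).
\end{align*}
Both right-hand sides telescope. Since $G_K=\norm\rho^2=\tr G_1$ and
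$\Gamma_K\le\nu$, we get
\[
\tr\big((I-S_1)G_1\big)=\sum_{k=1}^{K-1}\ell_k\le2\mu(\nu+\nu).
\]

Let $U_k$ be the range of $S_k$. Then $\dim U_k\le R$ and
$U_k\subset U_{k+1}\otimes\R^l$. Let $\Pi$ be the orthogonal projector onto $U_1$,
and define $\tilde\rho$ by $T_1(\tilde\rho)=\Pi\,T_1(\rho)$. By
Proposition~\ref{prop:tt}, $\tilde\rho$ is the kernel of a network in
$\Hli^{(R,K)}$. Finally $S_1\preceq\Pi$, so
$\norm{\rho-\tilde\rho}^2=\tr((I-\Pi)G_1)\le4\mu\nu$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lin}]
Since $48e<131$ and $r\ge R/2$, the constant of Lemma~\ref{lem:cut} satisfies
$4\mu\le\kappa$. Lemma~\ref{lem:sweep} therefore gives \eqref{eq:main}.

Now let $\bH\in\C$ and $\bm D=\bH-\bhh$. By \eqref{eq:decomp},
$\norm{\rho^{(\bm D)}}^2+\nu(\bm D)\le\norm{\bm D}^2$, and $\sqrt{\nu(\cdot)}$ is a
seminorm. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
\norm{\rho^{(\bH)}-\rho^{(\bht)}}
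&\le\norm{\rho^{(\bm D)}}+\sqrt{\kappa\,\nu(\bm D)}+\sqrt{\kappa\,\nu(\bH)}\notag\\
&\le\sqrt{1+\kappa}\,\norm{\bH-\bhh}+\sqrt{\kappa\,\nu(\bH)} .\label{eq:triangle}
\end{align}
For linear $\bH$ this is the last claim of the theorem. \qed
\end{proof}

\subsection{Proof of the Bernstein-type results}
\begin{proof}[Theorem~\ref{thm:bern}]
The kernel of a network with $K$ layers vanishes at lags $s\ge l^K$. Hence
$m_{\bH}(l^K)\le\Epl(\bH;M,K)$, and we let $M\to\infty$. The left side of
\eqref{eq:triangle} is at least $\sqrt{\tau_{\bH}(R)}$. Taking the infimum over
$\bhh$ gives \eqref{eq:bern}. For the last claim, note that
$\tau_{\bH}(M)\le\Eli(\bH;M,K)$ and let $K\to\infty$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:rates}]
Since $m_{\bH}$ is non-increasing, the bound at the points $l^K$ gives
$m_{\bH}(s)=O(s^{-\beta})$. Let $R$ be large.

For item 1, take $K=\lceil(\alpha/\beta)\log_lR\rceil$ and
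$M=\lfloor R/\log^2R\rfloor$. Then $\kappa=O(1)$, and \eqref{eq:bern} gives the
claim.

For item 2, take $M=\lfloor\epsilon R/\log R\rfloor$ and
$K=\lceil\alpha M/(\beta\log l)\rceil$. If the constant $\epsilon>0$ is small
enough, then $1+\kappa\le96e^{\alpha M/2}$. So \eqref{eq:bern} gives
$\tau_{\bH}(R)=O(e^{-\alpha M/2})$.

For item 3, take $K$ as in item 1, and let $n$ be the largest integer with
$2^n\le R/\log^3R$. For $0\le j\le n$, choose $\bhh_j\in\Hpl^{(2^j,K)}$ with
$\norm{\bH-\bhh_j}^2=O(2^{-\alpha j})$. Put $\bhh_{-1}=0$. The difference
$\bhh_j-\bhh_{j-1}$ lies in $\Hpl^{(2^{j+1},K)}$ and has nonlinear energy
$O(2^{-\alpha j})$. Apply Theorem~\ref{thm:lin} to it with
$\lfloor R/(n+1)\rfloor$ channels. The corresponding $\kappa$ is
$O(2^jR^{-1}\log^3R)$. The sum of the resulting linear networks has at most $R$
channels, so
\[
\sqrt{\tau_{\bH}(R)}=O\Big(2^{-\alpha n/2}
+\sqrt{R^{-1}\log^3R}\,\sum_{j=0}^n2^{(1-\alpha)j/2}\Big).
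\]
This implies the claim. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:sharp}]
The upper bound is Theorem~\ref{thm:lin} with $p=1$. For the lower bound, apply
Theorem~\ref{thm:jackson}(b) with $b=\lfloor MK/(200R)\rfloor\ge MK/(400R)$, and
use $\Eli(\bH;R,K)\ge\tau_{\bH}(R)\ge1/2$. \qed
\end{proof}

\subsection{Proof for smooth activations}
We use two known results.

\emph{VC dimension} (\cite[Theorem 8.14]{AB}, based on \cite{KM}). Suppose that
$\chi(z,u)\in\{0,1\}$, with $z\in\R^M$, is computed by at most $T$ arithmetic
operations, comparisons and exponentials, of which at most $q$ are exponentials.
Then the class $\{\chi(z,\cdot):z\in\R^M\}$ has VC dimension at most
$w^2+11w(T+\log_2(9w))$, where $w=M(q+1)$.

\emph{Rate--distortion bound} \cite[Chapter 10]{CT}. If
$\zeta\sim\mathcal N(0,I_r)$ and $\hat\zeta$ takes at most $J$ values, then
$\E|\zeta-\hat\zeta|^2\ge rJ^{-2/r}\ge r-2\log J$.

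\begin{proof}[Theorem~\ref{thm:smooth}]
We may take the smallest admissible integer $R$. Keep the notation of
Appendix~\ref{app:lin}. Lemma~\ref{lem:sweep} and \eqref{eq:triangle} do not use
the form of the activation. So it suffices to prove \eqref{eq:cut} with
$\mu=\delta/4$.

Suppose that this fails for some $k$. Then \eqref{eq:white} holds with
$\lambda>\mu$. We can therefore realize an input block $X$ together with
independent vectors $\zeta\sim\mathcal N(0,I_r)$ and $Y'$, all jointly Gaussian
and centered, so that
\[
T_k(\rho)X=\sqrt\mu\,\hat C\zeta+Y'.
\]
Put $Q=N/\eta$. Independently of these vectors, draw $Q$ independent copies of the
whole receptive field. Let $X^{j,s}$ be copy $s$ with its block $j$ replaced by
$X$. Define
\[
\phi_{j,s}=\sqrt\mu\,(\hat C\zeta)_j+\omega(X^{j,s}),\qquad
\bar\phi_j=\frac1Q\sum_{s=1}^Q\phi_{j,s} .
\]
Then $C\bar\phi=\sqrt\mu\,\zeta+Z$. The vector $Z$ is uncorrelated with $\zeta$,
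because $\E[\zeta\mid X]$ is linear in $X$. Conditioning on $X$ gives
\[
\E|Z|^2\le\tr(C\Gamma_kC^\top)+\norm C_F^2\,N\nu/Q=r .
\]
So $\sqrt\mu\,C\bar\phi/(1+\mu)$ estimates $\zeta$ with mean square error at most
$r/(1+\mu)$.

We now make this estimate discrete. Put $\epsilon=\mu/(100Q)$. If some
$|\phi_{j,s}|$ exceeds $\sqrt\nu/\epsilon$, set $\hat\zeta=0$. Since
$\E\phi_{j,s}^2\le3\nu$, this event has probability at most $3Q^2\epsilon^2$. By
Cauchy--Schwarz and $\E|\zeta|^4\le3r^2$, it contributes at most $3rQ\epsilon$ to
the error. Otherwise, round every $\phi_{j,s}$ down to a multiple of
$\epsilon\sqrt\nu$, and let $\hat\zeta$ be the resulting estimate. The operator
norm of $C$ is at most $(\eta\nu)^{-1/2}$, so rounding moves the estimate by at
most $\epsilon\sqrt Q\le\mu/100$. Altogether,
\begin{equation}\label{eq:mse}
\E|\zeta-\hat\zeta|^2\le\Big(\sqrt{\frac r{1+\mu}}+\frac\mu{100}\Big)^2
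+\frac{3r\mu}{100}\le r\Big(1-\frac\mu4\Big).
\end{equation}

Condition on $Y'$ and on the $Q$ copies. This leaves the law of $\zeta$
unchanged. Each $\phi_{j,s}$ now differs from $F(X^{j,s})$ by a constant, so it
depends on $X$ only through $z=h_k(X)\in\R^M$. It is computed from $z$ along the
path from block $j$ to the output, by at most $K$ maps of the form
$z\mapsto\sigma(Wz+b)$ and an affine readout. Regard the coefficients of these
maps and a threshold as the argument $u$. Comparing $\phi_{j,s}$ with the
threshold takes $O(M^2K)$ operations, of which $O(MK)$ are exponentials. The VC
dimension is thus $O(M^4K^2)$.

The value of $\hat\zeta$ is determined by $O(Q^2\epsilon^{-2})$ such comparisons.
By Sauer's lemma it takes at most $J$ values, where
\[
\log J=O\big(M^4K^2(K+\log(R/\delta))\big).
\]
The rate--distortion bound and \eqref{eq:mse} give $r\mu/4\le2\log J$. Hence
$R\delta=O(M^4K^2(K+\log(R/\delta)))$. This contradicts the choice of $R$ when the
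constant in the theorem is large enough. \qed
\end{proof}

\end{document}
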